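# Projective 2-designs from large-step gradient descent of the frame potential

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gradient descent of the frame potential is a method for constructing unit norm tight frames of $M$ vectors in dimension $N\geq2$. We determine how large its steps may be, and what it constructs in that limit. The threshold is $t_*=(N+2)/M$ in the real case and $t_*=(N+1)/M$ in the complex case: when the step sizes tend to a larger value, almost no initial frame converges to a tight frame. Our main result concerns initial vectors drawn independently from any distribution of finite entropy. If $M$ is large, and the step is raised from $1/(4M)$ to $t_*$ sufficiently slowly, then with probability near one the iterates converge to an exact projective 2-design. For the uniform distribution, $M$ need only be polynomial in $N$. The required waiting times are not explicit for the exact iteration. They become explicit, with a polynomial rate of convergence, when tiny random errors are added to the frame operator. For arbitrary $M$, some sequence of steps tending to $t_*$ yields a tight frame with positive probability precisely when a 2-design of $M$ vectors exists.

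## 1. Introduction

Let $\mathbb S_N$ be the unit sphere of a real or complex Hilbert space $\mathbb H_N$ of dimension $N\geq2$, and let $M\geq N$. We identify $\{f_m\}_{m=1}^M\in\mathbb S_N^M$ with its *analysis* operator $F$, given by $(Ff)(m)=\langle f,f_m\rangle$. The sequence is a *unit norm tight frame* when $F^*F=\frac MN\mathrm I$. Such frames are the minimizers of the *frame potential*
$$\mathrm{FP}(F):=\sum_{m,m'=1}^M|\langle f_m,f_{m'}\rangle|^2 .$$

Tightness says that the projections $f_mf_m^*$ have the same mean as the projection onto a uniformly random line. If they also have the same second moments, then $F$ is a *projective 2-design*, or simply a *design*. This is a much stronger requirement. For example, the designs of $N^2$ vectors in $\mathbb C^N$ are the maximal equiangular tight frames of Zauner's conjecture [17].

Casazza and Fickus [6] proposed to minimize FP by moving each $f_m$ along a great circle, for time $t$, with initial velocity $-g_m$, where
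$$g_m=F^*Ff_m-\|Ff_m\|^2f_m .$$
They showed that $t=1/(4M)$ decreases the potential. The decrease is geometric provided the iterates remain nondegenerate, which they left open. Their iteration uses only the frame operator, and it fixes every unit norm tight frame. Nevertheless, we show that larger steps can turn it into a method for constructing designs.

In the next section, we identify the threshold $t_*$, which is $4N+8$ times the step of [6] in the real case and $4N+4$ times it in the complex case. In the third section, we study a tight frame that is slightly unstable for the current step. Under a nondegeneracy condition, the iterates oscillate and then settle at a nearby tight frame. In the fourth section, an entropy inequality shows that this condition persists as the step is slowly raised all the way to $t_*$. This gives our main result, Theorem 9: for sufficiently many vectors sampled from any distribution of finite entropy, the limit is a design with probability near one. The initial frame need not be close to a design, or even close to tight. Theorem 10 gives a rate for a randomly perturbed iteration. In the last section, we prove a local result for every $M$ for which a design exists.

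The frame potential is due to Benedetto and Fickus [3]. The iteration was analyzed in [7] for $t<1/(2M)$, where it converges linearly from nearly tight frames when $M$ and $N$ are relatively prime. The continuous flow was shown in [16] to reach a tight frame from almost every start. These results do not involve second moments of the projections.

In machine learning, the tendency of large steps to lower the top Hessian eigenvalue is known as the *edge of stability* [9], and the effect of gradually raising the step was observed in [11]. The mechanism in our third section is the self-stabilization of [10]; see also [2]. Formal descriptions with several unstable directions appear in [4, 8]. Local convergence theorems with one oscillating direction appear in [14, 15]. Here the passage is global, and all of the nonzero Hessian eigenvalues coalesce in the limit.

## 2. The largest step size

Put $\beta=1$ in the real case and $\beta=2$ in the complex case. We regard $\mathbb S_N$ as the round sphere in $\mathbb R^d$, where $d=\beta N$, with uniform probability measure $\sigma$. We write $\mu\psi$ for $\int\psi\,d\mu$, and set
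$$\tau_*:=N+2/\beta=Mt_* .$$

Let $\mathcal X$ be the real space of traceless self-adjoint operators, with Hilbert–Schmidt norm $|\cdot|$ and dimension $n$. For self-adjoint $Y$ and $f\in\mathbb S_N$, let
$$h_Y(f):=\langle Yf,f\rangle,\qquad v_Y(f):=\tfrac12\nabla h_Y(f)=Yf-h_Y(f)f,\qquad w_Y:=\|v_Y\|^2=h_{Y^2}-h_Y^2 ,$$
and let $\phi_Y(f):=\exp_f(-v_Y(f))$.

A frame $F$ has empirical measure $\mu=\frac1M\sum_m\delta_{f_m}$. We put $X:=\frac1MF^*F-\frac1N\mathrm I$. Then $\mathrm{FP}(F)=M^2(|X|^2+\frac1N)$, $|X|\leq1$, and $\mu h_Y=\langle X,Y\rangle$ for $Y\in\mathcal X$. As $g_m=Mv_X(f_m)$, a step of size $t=\tau/M$ is the map
$$T_\tau(F):=\{\phi_{\tau X}(f_m)\}_{m=1}^M .$$
From now on, we call $\tau$ the step.

For any probability measure $\mu$, define a self-adjoint operator $L$ on $\mathcal X$ by $\langle Y,LY\rangle=\mu w_Y$. It satisfies $0\leq L\leq\mathrm I$. A prime will denote a quantity after one step. In this notation, Theorem 3 of [6] states that
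$$|X'|^2\leq|X|^2-\tfrac12\langle X,LX\rangle\qquad\text{when }\tau=\tfrac14. \tag{1}$$

Let $\mathcal P$ be the span of the functions $1$, $h_Y$ and $h_Yh_Z$, where $Y,Z\in\mathcal X$. Thus $F$ is a design when $\mu=\sigma$ on $\mathcal P$. The following is a form of Scott's characterization of designs [18].

**Lemma 1.** *For every probability measure, $\mathrm{Tr}\,L=n/\tau_*$. Consequently,*
$$\|L-\mathrm I/\tau_*\|\leq n(\|L\|-1/\tau_*), \tag{2}$$
*and a unit norm tight frame is a design if and only if $\|L\|=1/\tau_*$.*

*Proof.* The fourth moments of the sphere give $\sigma h_Y^2=2|Y|^2/(N(d+2))$ for $Y\in\mathcal X$, so $\sigma w_Y=|Y|^2/\tau_*$. The sum of $w_Y$ over an orthonormal basis of $\mathcal X$ is unitarily invariant, so it is the constant $n/\tau_*$. This gives the trace and (2). Finally, $\mathcal P$ is spanned by the functions $1$, $h_Y$ and $w_Y$. Hence $F$ is a design exactly when $X=0$ and $L=\mathrm I/\tau_*$. ☐

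Give the tangent space at $F$ the norm $(\frac1M\sum_m\|z_m\|^2)^{1/2}$, and let $VY:=\{v_Y(f_m)\}_{m=1}^M$. Then $L=V^*V$, and the derivative of $X$ is $2V^*$. At a tight frame, the derivative of $T_\tau$ is therefore
$$D=\mathrm I-2\tau VV^*. \tag{3}$$

We twice use the following *cone property*. Suppose that $1\leq b<a$, and that no eigenvalue of $D$ has modulus in $(b,a)$. Let $E$ be the spectral subspace for the moduli at least $a$, and write $z=z_E+z_\perp$. If $\|z'-Dz\|\leq\frac{a-b}4\|z\|$ and $\|z_\perp\|\leq\|z_E\|$, then the triangle inequality gives
$$\|z'_\perp\|\leq\tfrac{a+b}2\|z_E\|\leq\|z'_E\|. \tag{4}$$
This leads to the usual avoidance of unstable fixed points; compare [1, 13].

**Theorem 2.** *Fix a sequence of positive steps converging to $\tau$. For almost every initial frame, if the iterates converge to a unit norm tight frame, then that frame satisfies $\tau\|L\|\leq1$. In particular, such convergence has probability zero when $\tau>\tau_*$. When $\tau=\tau_*$, convergence to a tight frame other than a design has probability zero.*

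*Proof.* Each step is a real analytic map of the connected manifold $\mathbb S_N^M$. It is homotopic to the identity, and so is onto. By Sard's theorem, its Jacobian is not identically zero, and thus is nonzero almost everywhere. Preimages of null sets are therefore null.

Take a tight frame with $a:=2\tau\|L\|-1>1$. Choose $b\in[1,a)$ bounding the moduli of the eigenvalues of (3) other than $-a$. On a small closed coordinate ball about this frame, every sufficiently late step differs from $D$ by an $\frac{a-b}4$-Lipschitz map.

Consider the closed set of points which, starting at a given late time, remain in this ball forever. By (4), it meets each translate of $E$ at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover all tight frames with $\tau\|L\|>1$, and taking preimages proves the first claim. The others follow from Lemma 1. ☐

## 3. Gradient descent near an unstable tight frame

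Fix $\kappa\in(0,1]$ and $\tau\in[\frac14,\tau_*]$. We write $a\lesssim b$ or $a=O(b)$ when $|a|\leq(N/\kappa)^Cb$ for an absolute constant $C$. A quantity is *small* if it is at most $(\kappa/N)^C$ for a sufficiently large absolute $C$. In particular, nothing depends on $M$.

A *test function* is a family $\psi=\{\psi_m\}_{m=1}^M$ of real polynomials whose degrees have an absolute bound. A single polynomial is regarded as a constant family. Put $\mu\psi=\frac1M\sum_m\psi_m(f_m)$ and $\|\psi\|=\max_m\sup_{\mathbb S_N}|\psi_m|$. By Bernstein's inequality, derivatives of any fixed order are $O(\|\psi\|)$. Writing $v_Y\psi$ for a directional derivative, Taylor's theorem along great circles gives
$$\mu'\psi=\mu\psi-\tau\mu(v_X\psi)+\tfrac{\tau^2}2\mu\big(\mathrm{Hess}\,\psi(v_X,v_X)\big)+O(\|\psi\||X|^3). \tag{5}$$
Let $A:=2\tau L$ and $B:=2\mathrm I-A$. The condition in Theorem 2 is then $B\geq0$. Taking $\psi=h_Y$ in (5) gives a quadratic map $q$, depending on $\mu$, with
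$$X'=(\mathrm I-A)X+q(X)+O(|X|^3)=-X+BX+O(|X|^2). \tag{6}$$

When $BX$ is negligible, successive steps nearly cancel. We now remove this oscillation to see the net motion. Let $\mathcal E(\psi,\chi):=\mu(\mathrm{Re}\langle\nabla\psi,\nabla\chi\rangle)$, so that $\mathcal E(h_Y,h_Z)=4\langle Y,LZ\rangle$. If $L\geq\frac\kappa4\mathrm I$, there is a unique $Z\in\mathcal X$ for which $\psi^\perp:=\psi-h_Z$ is $\mathcal E$-orthogonal to every $h_Y$. It satisfies $|Z|\lesssim\|\psi\|$. Define
$$\tilde\mu\psi:=\mu\psi^\perp=\mu\psi-\langle Z,X\rangle,\qquad \mathcal G(\psi,\chi):=\mathcal E(\psi^\perp,\chi^\perp).$$

**Lemma 3.** *If $L,L'\geq\frac\kappa4\mathrm I$, then*
$$\tilde\mu'\psi-\tilde\mu\psi=-\tfrac{\tau^2}4\mathcal G(\psi,w_X)+O\big(\|\psi\|(|X||BX|+|X|^3)\big). \tag{7}$$

*Proof.* Take $\|\psi\|=1$, and let $\chi=\psi^\perp$, computed before the step. As $\tilde\mu'$ annihilates each $h_Z$, its definition gives
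$$\tilde\mu'\psi=\tilde\mu'\chi=\mu'\chi-\tfrac12\mu'(v_Y\chi),\qquad Y:=(L')^{-1}X'.$$
From (6) and $X=\tau LX+\frac12BX$, we get $Y=-\tau X+O(|BX|+|X|^2)$. Since $\mu(v_Z\chi)=0$ for every $Z$, formula (5) yields
$$\mu'\chi-\mu\chi=\tfrac{\tau^2}2\mu\big(\mathrm{Hess}\,\chi(v_X,v_X)\big)+O(|X|^3),$$
$$\tfrac12\mu'(v_Y\chi)=\tfrac{\tau^2}2\mu(v_Xv_X\chi)+O(|X||BX|+|X|^3).$$
As $v_X$ is a gradient, $\nabla_{v_X}v_X=\frac12\nabla w_X$. Hence
$$v_Xv_X\chi=\mathrm{Hess}\,\chi(v_X,v_X)+\tfrac12\mathrm{Re}\langle\nabla w_X,\nabla\chi\rangle .$$
Subtracting the two estimates gives (7). ☐

For $\eta,\vartheta\in(0,1]$, we say that a frame satisfies the *$(\eta,\vartheta)$ slope condition* if, for every finite family $\{Y_i\}\subset\mathcal X$ with $\sum_i|Y_i|^2=1$ and $P=\sum_iw_{Y_i}$,
$$\sum_i\langle Y_i,BY_i\rangle\leq\eta\quad\Longrightarrow\quad\mathcal G(P,P)^{1/2}\geq\vartheta. \tag{8}$$
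The next result assumes nothing about eigenvalue multiplicities. For later use, it allows errors $\xi_k\in\mathcal X$, meaning that the $k$th step applies $\phi_{\tau X_k+\xi_k}$ to every vector.

**Theorem 4.** *Let $\eta/\vartheta^6$ be small, and let $\sum_k|\xi_k|\leq\eta^3$. Suppose that $F_0$ satisfies (8) and*
$$L_0\geq\kappa\mathrm I,\qquad B_0\geq-\eta\mathrm I,\qquad|X_0|\leq\eta^2 .$$
*Then the iterates converge to a unit norm tight frame. For all $k$ and all test functions $\psi$, we have $L_k\geq\frac\kappa2\mathrm I$ and*
$$|X_k|\lesssim\eta/\vartheta,\qquad|\mu_k\psi-\mu_0\psi|\lesssim\|\psi\|\eta/\vartheta. \tag{9}$$
*Moreover,*
$$\sum_k|X_k|^2\lesssim\eta/\vartheta^2,\qquad\sum_k\big(|X_k||B_kX_k|+|X_k|^3\big)\lesssim\eta^2/\vartheta^4. \tag{10}$$

*Proof.* Put $s_k=\sum_{i<k}|X_i|^2$ and $P_k=\sum_{i<k}w_{X_i}$. Let $r=R\eta/\vartheta^2$, where $R$ is a power of $N/\kappa$ to be chosen at the end. Assume inductively that
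$$|X_k|\leq r,\qquad s_k\leq r,\qquad L_k\geq\tfrac\kappa2\mathrm I\qquad(k\leq K). \tag{11}$$
The implied constants below do not depend on $R$, and sums run over $k<K$. An error $\xi_k$ adds $O(|\xi_k|)$ to each one-step identity. These terms total $O(r^3)$, and we absorb them when summing.

The right side of (7) is $O(\|\psi\||X|^2)$. Hence
$$|\mu_k\psi-\mu_0\psi|\lesssim r\|\psi\|,\qquad\|L_k-L_0\|\lesssim r\qquad(k\leq K). \tag{12}$$

We first treat terms of third order. By a *cubic term* $c_k$, we mean the value at $X_k$ of a cubic form which has norm $O(1)$ and changes by $O(|X_k|+|\xi_k|)$ in one step. Each form below is built from $L_k^{-1}$ and moments of $\mu_k$, and so has these properties. Since cubic forms are odd, (6) gives
$$c_k+c_{k+1}=O(|X_k|^2|B_kX_k|+|X_k|^4+|\xi_k|).$$
Let $e:=\sum|B_kX_k|^2$. Using $\sum|X_k|^4\leq r^3$ and the Cauchy–Schwarz inequality,
$$2\sum c_k=c_0-c_K+\sum(c_k+c_{k+1})=O(r^3+r^{3/2}e^{1/2}). \tag{13}$$

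As $(\mathrm I-A)^2-\mathrm I=-AB$, formulas (5) and (6) give
$$\langle X',B'X'\rangle-\langle X,BX\rangle=-\langle BX,ABX\rangle+\text{cubic term}+O(|X|^4).$$
Here $A\geq\frac\kappa4\mathrm I$. Also, $\langle X_0,B_0X_0\rangle=O(\eta^4)$, and (12) gives $\langle X_K,B_KX_K\rangle\geq-O(r^3)$. Summing yields $e\lesssim r^3+r^{3/2}e^{1/2}$, and so $e\lesssim r^3$. Every sum of cubic terms is therefore $O(r^3)$, and
$$\sum\big(|X_k||B_kX_k|+|X_k|^3\big)\lesssim r^2. \tag{14}$$
We now sum (7), using (12) to replace each $\mathcal G_i$ by $\mathcal G_0$:
$$\tilde\mu_k\psi=\mu_0\psi-\tfrac{\tau^2}4\mathcal G_0(\psi,P_k)+O(r^2\|\psi\|)\qquad(k\leq K). \tag{15}$$

Next, let $Q_k:=\langle X_k,A_k^{-1}X_k\rangle\geq|X_k|^2/(2\tau)$. Again by (5) and (6),
$$Q_{k+1}-Q_k=-\langle X_k,B_kX_k\rangle+\text{cubic term}+O(|X_k|^4).$$
Since $(\mu_k-\tilde\mu_k)w_{X_k}$ is a cubic term, taking $\psi=w_{X_k}$ in (15) gives
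$$\langle X_k,B_kX_k\rangle=\langle X_k,B_0X_k\rangle+\tfrac{\tau^3}2\mathcal G_0(w_{X_k},P_k)+\text{cubic term}+O(r^2|X_k|^2).$$
Let $G:=\mathcal G_0(P_K,P_K)^{1/2}$. By the symmetry of $\mathcal G_0$, we have $\sum\mathcal G_0(w_{X_k},P_k)=\frac12G^2+O(r^3)$. Thus
$$Q_K+\tfrac{\tau^3}4G^2+\sum\langle X_k,B_0X_k\rangle=O(r^3). \tag{16}$$

Once $R$ is fixed, the smallness of $\eta/\vartheta^6$ makes the right side at most $\eta^2$, and also gives $r^2\leq\eta$. As $B_0\geq-\eta\mathrm I$, it follows that
$$|X_K|^2+G^2\lesssim\eta s_K+\eta^2,\qquad\sum\langle X_k,B_0X_k\rangle\leq\eta^2 .$$
If $s_K>\eta$, then (8) applies to $Y_k=X_k/\sqrt{s_K}$ and gives $G\geq\vartheta s_K$. Whether or not $s_K>\eta$, we conclude that
$$|X_K|+G\lesssim\eta/\vartheta,\qquad s_K\lesssim\eta/\vartheta^2 .$$
These constants are independent of $R$. One more step changes $X$ and $L$ by $O(|X_K|+|\xi_K|)$. Together with (12), this proves (11) for $K+1$ when $R$ is sufficiently large.

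Estimates (9) and (10) now follow from the last display, (14) and (15). Finally, $X_k\to0$, and $\tilde\mu_k\psi$ converges by (7) and (10). Taking $\psi$ to be linear in a single vector shows that each vector converges. ☐

The same cancellation holds for the maps of the whole sphere.

**Lemma 5.** *In the setting of Theorem 4, the map of $\mathbb S_N$ given by steps $k,\dots,K-1$ is a composition of diffeomorphisms whose $C^2$ distances from the identity have sum*
$$O\Big(|X_k|+|X_K|+\sum_{k\leq i<K}(|X_i|^2+|\xi_i|)\Big).$$

*Proof.* Let $Y_i=\frac12L_i^{-1}X_i$ and $\Theta_i=\phi_{Y_{i+1}}\circ\phi_{\tau X_i+\xi_i}\circ\phi_{Y_i}^{-1}$. All of these parameters are small, so the maps are diffeomorphisms. By (6),
$$Y_{i+1}+\tau X_i+\xi_i-Y_i=O(|X_i|^2+|\xi_i|).$$
As $\phi_Y=\mathrm{id}-v_Y+O(|Y|^2)$ in any fixed $C^p$ norm, $\Theta_i$ is within $O(|X_i|^2+|\xi_i|)$ of the identity in $C^2$. The map in question is $\phi_{Y_K}^{-1}\circ\Theta_{K-1}\circ\dots\circ\Theta_k\circ\phi_{Y_k}$. ☐

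## 4. Gradient descent to a projective 2-design

To apply Theorem 4 repeatedly, we must keep the frames nondegenerate. For a probability measure $\mu$, let
$$\rho(\mu):=\frac1{2N(d+2)}\min\{\mathcal E(\psi,\psi):\psi\in\mathcal P,\ \sigma\psi=0,\ \sigma\psi^2=1\}.$$
Considering multiples of $h_Y$ shows that $L\geq\rho(\mu)\mathrm I$. Thus $M\rho(\mu)$ may take the place of the quantity $\delta^2$ in [6].

Let $\|\mu-\nu\|_8$ be the supremum of $|\mu\psi-\nu\psi|$ over polynomials of degree at most 8 with $\|\psi\|\leq1$. Since $\|\psi\|^2\leq(\dim\mathcal P)\,\sigma\psi^2$ on $\mathcal P$,
$$|\rho(\mu)-\rho(\nu)|\lesssim\|\mu-\nu\|_8\lesssim W_1(\mu,\nu), \tag{17}$$
where $W_1$ is the Wasserstein distance. If $\nu\ll\sigma$, then $\rho(\nu)>0$, because the gradient of a polynomial that is nonconstant on the sphere vanishes only on a null set.

**Lemma 6.** *Let $\gamma=1-\tau/\tau_*>0$, and let $\eta\leq\gamma$ be small. If $\rho(\mu)\geq\kappa$, $|X|\leq\eta^2$ and $B\geq-\eta\mathrm I$, then (8) holds with $1/\vartheta=O(1)$, uniformly in $\gamma$.*

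*Proof.* We have $\|L\|\leq(1+\eta/2)/\tau\leq1/\tau_*+6\gamma$, so (2) gives $\|L-\mathrm I/\tau_*\|\lesssim\gamma$. By polarization, $\mu-\sigma$ is $O(\gamma)$ on each $h_Y$ and $h_Yh_Z$ with $|Y|=|Z|=1$. Any $\psi\in\mathcal P$ is a quadratic form in the entries of $ff^*$ with coefficients $O(\|\psi\|)$. Hence $|(\mu-\sigma)\psi|\lesssim\gamma\|\psi\|$. Applying this to $\psi-\sigma\psi$ gives
$$|(\mu-\sigma)\psi|\lesssim\gamma\,\mathcal E(\psi,\psi)^{1/2}\qquad(\psi\in\mathcal P).$$

For a family as in (8), $\sum_i\langle Y_i,BY_i\rangle=2\gamma-2\tau(\mu-\sigma)P$. Write $P=P^\perp+h_Z$. If this sum is at most $\eta\leq\gamma$, then
$$\frac\gamma{2\tau_*}\leq(\mu-\sigma)P^\perp+\langle Z,X\rangle\lesssim\gamma\big(\mathcal G(P,P)^{1/2}+\eta\big).$$
Canceling $\gamma$ proves the claim. ☐

The key to bounding $\rho$ below is that, on average over the frame, the steps tend to expand volume. The threshold $\tau_*$ reappears here.

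**Lemma 7.** *For every frame, $\phi_{X/4}$ is a diffeomorphism and $\mu(\log\mathrm{Jac}\,\phi_{X/4})\geq0$. If $|X|$ is small, then*
$$\mu(\log\mathrm{Jac}\,\phi_{\tau X})=\beta\tau(\tau_*-\tau)|X|^2-\tau\langle X,BX\rangle+O(|X|^3). \tag{18}$$

*Proof.* Fix $Y\in\mathcal X$ and $f\in\mathbb S_N$, and put $h=h_Y(f)$ and $a=\|v_Y(f)\|$. The covariant derivative $U$ of $v_Y$ at $f$ is the compression of $Y-h\mathrm I$ to the real tangent space. Thus
$$\mathrm{Tr}\,U=-dh,\qquad|U|^2=\beta|Y|^2+dh^2-2a^2 .$$
By the Jacobi equation, the derivative of $\phi_Y$ in a parallel frame is $J_0-J_1U$. Here $J_0$ and $J_1$ equal $1$ in the direction of $v_Y$. On the other $d-2$ directions, they equal $\cos a$ and $(\sin a)/a$, respectively. For small $Y$, it follows that
$$\begin{aligned}\log\mathrm{Jac}\,\phi_Y&=dh-\tfrac12|U|^2-\tfrac{d-2}2a^2+O(|Y|^3)\\&=dh_Y-\tfrac\beta2|Y|^2-\tfrac d2h_{Y^2}+2w_Y+O(|Y|^3).\end{aligned}$$
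Now put $Y=\tau X$ and integrate. Since $\mu h_{Y^2}=|Y|^2/N+O(|X|^3)$ and $d+2=\beta\tau_*$, we obtain (18).

Next let $Y=X/4$, with no smallness assumption. The spectrum of $Y$ has diameter at most $\frac14$, so $\|U\|\leq\frac14$ and $a\leq\frac14$. The operator $S=\mathrm I-J_1^{-1}J_0$ satisfies $0\leq S\leq\frac{a^2}2\mathrm I$. The derivative $J_1(\mathrm I-U-S)$ is therefore invertible. Hence $\phi_Y$ is a covering map of degree one, and so is a diffeomorphism.

We use $\log(1-x)\geq-x-x^2$ for $|x|\leq\frac12$, together with $\log\det J_1\geq-da^2/4$, to get
$$\log\mathrm{Jac}\,\phi_Y\geq dh-da^2-2|U|^2\geq dh-3d|Y|^2 .$$
The last inequality follows from $a^2+h^2\leq|Y|^2$ and $2\beta\leq d$. The integral of the right side is $d|X|^2/16\geq0$. ☐

We now describe the steps. Given $u\in(0,\frac12)$, *stage $j$* consists of $K_j\geq1$ iterations with the step
$$\tau_j:=\tau_*-(\tau_*-\tfrac14)(1-u)^j,\qquad j=0,1,2,\dots \tag{19}$$
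Stage 0 is thus the algorithm of [6]. Put $\gamma_j=1-\tau_j/\tau_*$ and, for $j\geq1$, put $\eta_j=3(\tau_j/\tau_{j-1}-1)$. Then
$$3u\gamma_j\leq\eta_j\leq24\tau_*u\gamma_j,\qquad\sum_{i>j}\eta_i\leq12\tau_*\gamma_j. \tag{20}$$
A frame is *ready for stage $j$* if
$$|X|\leq\eta_j^2\qquad\text{and}\qquad2\tau_j\|L\|\leq2+\eta_j .$$
We say that $\nu$ has *finite entropy* if $\nu=p\sigma$ and $\mathrm{Ent}(\nu):=\int p\log p\,d\sigma<\infty$. Every bounded density qualifies, however small its support.

**Lemma 8.** *Let $\nu$ be a probability measure of finite entropy. There are $\kappa,u_0>0$ and a weak neighborhood $\mathcal U$ of $\nu$, depending only on $N$ and $\nu$, with the following property.*

*Let $u\leq u_0$ and $\mu_0\in\mathcal U$. Run stages $0,\dots,j$ with any lengths, the last possibly infinite. Allow no errors in stage 0, and errors of total norm at most $\eta_i^3$ in stage $i\geq1$. If the frame is ready at the start of each of the stages $1,\dots,j$, then $\rho(\mu_k)\geq\kappa$ throughout, and Theorem 4 applies to each of these stages with $1/\vartheta=O(1)$.*

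*For $\nu=\sigma$, one may take $\kappa=1/(4N)$, $u_0=N^{-C}$ and $\mathcal U=\{\mu:\|\mu-\sigma\|_8<N^{-C}\}$, with $C$ absolute.*

*Proof.* The probability measures with entropy at most $\mathrm{Ent}(\nu)+2$ form a weakly compact set on which $\rho$ is continuous and positive. Let $2\kappa$ be its minimum there.

We argue by induction on $k$. By (20) and Lemma 6, if $u_0$ is small, then Theorem 4 applies to any stage $i\geq1$ which begins ready and with $\rho\geq\kappa$. Suppose that $\rho\geq\kappa$ at all times before $k$. Let $\Phi$ be the map of the sphere given by the first $k$ steps, and let $\ell=\log\mathrm{Jac}\,\Phi$.

We claim that $\Phi$ and $\ell$ are $\Gamma$-Lipschitz, where $\Gamma$ depends only on $N$ and $\kappa$. During stage 0, (1) gives
$$|X_i|^2\leq(1-\kappa/2)^i. \tag{21}$$
Each step of that stage has Lipschitz constant $1+O(|X_i|)$, and its log-Jacobian has Lipschitz constant $O(|X_i|)$. For the later stages we use Lemma 5, (9), (10) and (20). Altogether, $\Phi$ is a composition of diffeomorphisms with Lipschitz constants at most $1+a_i$, whose log-Jacobians are $a_i$-Lipschitz, where $a:=\sum a_i=O(1)$. By the chain rule, $\Phi$ is $e^a$-Lipschitz and $\ell$ is $ae^a$-Lipschitz. This proves the claim.

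The chain rule also expresses $\mu_0\ell$ as the sum of the mean log-Jacobians of the steps. By Lemma 7, stage 0 contributes a nonnegative amount. By (18) and (10), stage $i\geq1$ contributes at least $-O(\eta_i^2)$, including its errors. As $\sum\eta_i^2\lesssim u$, we have $\mu_0\ell\geq-1$ when $u_0$ is small.

Let $\mathcal U=\{\mu:W_1(\mu,\nu)<\varepsilon_0\}$, where $\Gamma\varepsilon_0$ is small. Then $\nu\ell\geq-2$, and so
$$\mathrm{Ent}(\Phi_*\nu)=\mathrm{Ent}(\nu)-\nu\ell\leq\mathrm{Ent}(\nu)+2 .$$
Hence $\rho(\Phi_*\nu)\geq2\kappa$. Since $\mu_k=\Phi_*\mu_0$, we have $W_1(\mu_k,\Phi_*\nu)\leq\Gamma\varepsilon_0$. By (17), $\rho(\mu_k)\geq\kappa$, which completes the induction.

For $\nu=\sigma$, we argue directly. The least nonzero eigenvalue of $-\Delta$ on even functions is $2d$, so $\rho(\sigma)\geq1/(2N)$. Take $\kappa=1/(4N)$ and a small $\bar\gamma=N^{-C_1}$. Suppose that $u$ and $\|\mu_0-\sigma\|_8$ are at most $\bar\gamma^4$.

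In the stages with $\gamma_i\geq\bar\gamma$, we have $|1-2\tau_i/\tau_*|\leq1-2\bar\gamma$. So, as long as $\|\mu_k-\sigma\|_8\leq\bar\gamma^2$, formula (6) gives
$$|X_{k+1}|\leq(1-\bar\gamma)|X_k|+O(|\xi_k|).$$
The errors total $O(u^2)$, so each vector travels a distance $O(\bar\gamma^3)$. The bound $\|\mu_k-\sigma\|_8\leq\bar\gamma^2$ therefore persists through these stages. By (9) and (20), all later stages together change $\mu_k$ by $O(\bar\gamma)$ in this norm, as long as $\rho\geq\kappa$. By (17), that inequality persists as well. ☐

We can now prove the main result, which concerns the exact iteration, with no errors.

**Theorem 9.** *Let $\nu$ be a probability measure on $\mathbb S_N$ of finite entropy, and draw $M$ initial vectors independently from $\nu$. There is $u_0=u_0(N,\nu)>0$, and there are numbers $p_M\to1$, such that the following hold for the steps (19) with any $u\leq u_0$.*

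*(a) End each stage as soon as the frame is ready for the next. Then, with probability at least $p_M$, every stage ends and the iterates converge to a projective 2-design.*

*(b) For each $M$ and $\varepsilon>0$, there are deterministic lengths $K_0,K_1,\dots$ for which the iterates converge to a projective 2-design with probability at least $p_M-\varepsilon$. With $M,\nu,u,\varepsilon$ fixed, it suffices that each $K_j$ exceed a bound determined by the preceding lengths.*

*When $\nu=\sigma$, one may take $u_0=N^{-C}$ and $p_M\geq1-N^C/M$, with $C$ absolute.*

*Proof.* Take $u_0$ and $\mathcal U$ from Lemma 8, and let $p_M$ be the probability that $\mu_0\in\mathcal U$. By the law of large numbers, $p_M\to1$. When $\nu=\sigma$, expanding in an orthonormal basis of the polynomials of degree at most 8 gives $\mathbb E\|\mu_0-\sigma\|_8^2\leq(d+1)^8/M$. Markov's inequality then gives the stated bound.

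Suppose that $\mu_0\in\mathcal U$, and that the frame was ready at the start of stages $1,\dots,j$. If stage $j$ were continued forever, the iterates would converge to a tight frame. This follows from (21) when $j=0$, and from Theorem 4 otherwise. There are only countably many choices of the earlier lengths, and the initial law is absolutely continuous. So by Theorem 2, the limit almost surely satisfies $\tau_j\|L\|\leq1$, that is,
$$2\tau_{j+1}\|L\|\leq2+\tfrac23\eta_{j+1}.$$
Thus, almost surely, the frame would be ready for stage $j+1$ at all sufficiently late times.

In (a), it follows that every stage ends. In (b), given the earlier lengths, every sufficiently large $K_j$ makes the probability of first failing to be ready at stage $j+1$ at most $2^{-j-1}\varepsilon$.

Finally, suppose that the frame is ready for every stage. By Lemma 5, (9) and (10), each vector stays during stage $j$ within $O(\eta_j)$ of where it began that stage. As $\sum\eta_j<\infty$, the iterates converge. Readiness forces $X=0$ and $\tau_*\|L\|\leq1$ in the limit, which is a design by Lemma 1. ☐

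This proof gives no bound on the lengths, since an orbit may linger near an unstable frame. Tiny random errors remove that difficulty, through a coupling argument of the kind used in [12].

**Theorem 10.** *Take $\nu$, $\kappa$, $u_0$ and $\mathcal U$ as in Lemma 8. Let $u\leq u_0$ be small, and let the initial frame be any frame with $\mu_0\in\mathcal U$. Put $K_j=\lceil\eta_j^{-6}\rceil^3$ for $j\geq1$, and $K_0=K_1$. In each stage $j\geq1$, draw the errors $\xi_k$ independently and uniformly from the ball of radius $\eta_j^{30}$ in $\mathcal X$. Then, with probability at least $1-u$, the iterates converge to a projective 2-design, and*
$$\max_m\|f_m^{(k)}-f_m^{(\infty)}\|\lesssim u^{-2}k^{-1/18}.$$
*The implied constant is independent of $M$, and is polynomial in $N$ when $\nu=\sigma$.*

*Proof.* By (21) and $L\leq\mathrm I$, the frame is ready for stage 1. Suppose that it has been ready for stages $1,\dots,j$. Put $\zeta=\eta_j^3$ and $W=\lceil\zeta^{-2}\rceil$. The errors in stage $j$ total at most $8\zeta^4\leq\zeta^3$.

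Divide this stage into $W^2$ blocks of length $W$. Call a block *quiet* if the sum of $|X_k|^2$ over it is at most $\zeta^4$. By (10), some block is quiet.

Consider a block whose first frame has an eigenvalue of $B$ below $-\zeta$. We bound the conditional probability that it is quiet. By Lemma 5, each vector moves $O(\zeta^2)$ during a quiet block. Use normal coordinates at the vectors of the first frame. On the product of balls of radius $O(\zeta^2)$, the derivative of every step is $D+O(\zeta^2)$, with $D$ given by (3) at that frame.

At most $n$ eigenvalues of $D$ have modulus above $1$, and one has modulus above $1+\zeta$. So there is an interval $(b,a)\subset[1,1+\zeta]$ of length $\zeta/n$ which contains no modulus, and (4) applies.

Let $Y$ be a unit top eigenvector of $L$. Compare two quiet realizations of the block which differ only in their first error, by $sY$. After one step, they differ by $-sVY+O(\zeta^2|s|)$. As $VY\in E$ and $\|VY\|^2\geq1/\tau_*$, this difference lies in the cone. By (4),
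$$|s|\lesssim(1+\zeta/(2n))^{-(W-2)}\leq e^{-1/(4n\zeta)} .$$
By Fubini's theorem, the block is quiet with conditional probability $O(\zeta^{-10}e^{-1/(4n\zeta)})$. This is at most $\zeta^5$.

Except with probability $W^2\zeta^5\leq4\zeta$, some quiet block thus begins with $|X|\leq\zeta^2$ and $B\geq-\zeta\mathrm I$. From that time, apply Lemma 6 and Theorem 4 with $\zeta$ in place of $\eta$. At the end of the stage, $|X|\lesssim\zeta$ and $2\tau_j\|L\|\leq2+O(\zeta)$. As $\eta_{j+1}\geq\eta_j/2$, the frame is ready for stage $j+1$.

The total probability of failure is at most $4\sum\eta_j^3=O(u^2)$, which is at most $u$. Otherwise the iterates converge to a design, as in Theorem 9. By (20), at a time $k$ in stage $j$, each vector is within $O(\gamma_j)$ of its limit, while $k\leq\sum_{i\leq j}K_i\lesssim u^{-19}\gamma_j^{-18}$. This gives the rate. ☐

## 5. Gradient descent with any number of vectors

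The results of the last section require many vectors. For small designs $\rho$ may vanish, and Lemma 6 is then unavailable. We instead use the nonsmooth Łojasiewicz inequality [5, Theorem 3.1]. It applies to a semialgebraic function $\Lambda$ which is continuous on a closed domain and equal to $+\infty$ elsewhere. Near each minimizer, it provides $c>0$ and $\alpha\in(0,1)$ such that every limiting subgradient has norm at least $c(\Lambda-\min\Lambda)^\alpha$.

**Theorem 11.** *For any $M\geq N\geq2$, the following are equivalent.*

*(a) There is a projective 2-design of $M$ vectors in $\mathbb H_N$.*

*(b) For some deterministic sequence of positive steps tending to $\tau_*$, the exact iteration converges to a unit norm tight frame from a set of initial frames of positive measure.*

*In (b), the limit is a design for almost every initial frame in that set.*

*Proof.* Theorem 2 gives the last claim, and shows that (b) implies (a). Assume (a), and let $\Lambda:=\|L\|-1/\tau_*$ on the compact set of unit norm tight frames. Its minimum is zero. Take $\kappa=1/(2\tau_*)$ and a small $\lambda_0>0$. By (2), $L\geq\kappa\mathrm I$ whenever $\|L\|\leq1/\tau_*+2\lambda_0$.

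Take a tight frame with $\Lambda\leq\lambda_0$. Let $P=\sum w_{Y_i}$, where the $Y_i$ lie in the top eigenspace of $L$ and $\sum|Y_i|^2=1$, and fix the polynomial $P^\perp$. On all tight frames,
$$\mu P^\perp-1/\tau_*=\mu P-1/\tau_*\leq\Lambda,$$
with equality at the given one. Hence $\{\nabla P^\perp(f_m)\}_{m=1}^M$ is a subgradient of $\Lambda$, and its norm is $\mathcal G(P,P)^{1/2}$. The set of designs is compact. So after decreasing $\lambda_0$, there are $c,\alpha\in(0,1)$ such that
$$\mathcal G(P,P)^{1/2}\geq2c\Lambda^\alpha\qquad\text{whenever }0<\Lambda\leq\lambda_0. \tag{22}$$

Let $I_i=[2^{-i-1}\lambda_0,2^{-i}\lambda_0]$ and $\vartheta_i=c(2^{-i-1}\lambda_0)^\alpha$. We claim that the following holds for all $\eta$ below a positive bound depending on $i$: if $1/\tau-1/\tau_*\in I_i$, $|X|\leq\eta^2$ and $B\geq-\eta\mathrm I$, then $L\geq\kappa\mathrm I$ and the $(\eta,\vartheta_i)$ slope condition holds.

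The bound on $L$ follows from (2). Both sides of (8) depend on the family only through the positive trace-one operator $\Sigma=\sum_lY_l\otimes Y_l$. If the claim failed, compactness would give such a $\tau$, a tight frame with $B\geq0$, and a $\Sigma$ with $\mathrm{Tr}(B\Sigma)\leq0$ and $\mathcal G(P,P)^{1/2}\leq\vartheta_i$. The range of $\Sigma$ would lie in $\ker B$. This kernel would then be the top eigenspace of $L$, with $\Lambda=1/\tau-1/\tau_*\in I_i$, contradicting (22).

Now choose $\lambda_j\downarrow0$, starting from $\lambda_0$ and passing through every endpoint of the intervals $I_i$. Define steps by $1/\tau_j=1/\tau_*+\lambda_j$, and define $\eta_j$ and readiness as before. Then $\eta_j=3\tau_j(\lambda_{j-1}-\lambda_j)$. Subdivide each $I_i$ so finely that Theorem 4 applies, with $\vartheta=\vartheta_i$, to any frame ready for one of its stages.

At a design, $\|\mathrm I-2\tau_0L\|<1$. So by (6), stage 0 converges geometrically to a tight frame from every start in an open neighborhood of that design. Choose the lengths as in the proof of Theorem 9(b). Then a set of starts of positive measure is ready for every stage.

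Apply (9) to linear test functions. During a stage belonging to $I_i$, the mean displacement of the vectors is $O(\eta_j/\vartheta_i)$. The sum of these bounds over all stages is at most a constant times $\sum_i2^{-i(1-\alpha)}$, which is finite. The iterates therefore converge, and their limit is tight. ☐

The proof also shows that whenever a design exists, every constant step in $(0,\tau_*)$ converges on an open set of starts. The threshold in Theorem 2 is then sharp. For $M=N^2$ in the complex case, Theorem 11 says that $N^2$ equiangular lines exist in $\mathbb C^N$ exactly when the iteration of [6] can converge to a tight frame, with positive probability, while $t$ tends to $(N+1)/N^2$. This is an equivalence only, and does not decide whether such lines exist.

We have not shown that the constant step $t_*$ suffices in Theorem 9. Nor have we shown that, for fixed large $M$, almost every initial frame can be carried to a design.
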